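# Patterson Spectral Pursuit: A Provable Heavy-Atom Method for Phase Retrieval of Randomly Placed Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystallographic phase retrieval asks for $k$ atoms on a torus, given the intensities of their $m$ lowest Fourier coefficients. Polynomial-time guarantees for sparse, unmasked Fourier problems have stopped near $k=\sqrt m$. With Gaussian measurements, by contrast, about $k/s$ samples suffice when the largest entry carries a fraction $s$ of the energy. We prove that the Gaussian bound also holds for the crystallographic problem, up to polylogarithmic factors.

The amplitudes are arbitrary complex numbers of known total energy. The positions are independent and uniform on the continuous torus of any fixed dimension. Each intensity may carry independent noise as large as its mean. Recovery is approximate: the algorithm reaches any prescribed constant relative error in the amplitudes, with positions accurate to polylogarithmically many resolution cells. In particular, one atom $Z\le\sqrt k$ times heavier than the others lowers the number of intensities needed from about $k^2$ to about $k^2/Z^2$.

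## 1. Introduction

A crystal with $k$ atoms per unit cell is modelled by a measure $\mathbf x=\sum_{j=1}^k x_j\boldsymbol\delta_{t_j}$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A diffraction experiment of resolution $1/N$ records

$$y_\omega=\Big|\sum_{j=1}^k x_je^{-2\pi \mathrm i\,\omega\cdot t_j}\Big|^2+\xi_\omega,\qquad \omega\in\Omega=\{-N,\dots,N\}^d\setminus\{0\},\tag{1}$$

where $\xi_\omega$ is noise. Put $m=(2N+1)^d$. The frequencies cannot be chosen, no mask is available, and the atoms do not lie on a grid. The classical statistical model takes the positions $t_j$ independent and uniform (Wilson, 1949).

The data describe the autocorrelation of $\mathbf x$, which has a peak at each difference $t_i-t_j$ (Patterson, 1934). These peaks overlap once $k^2$ exceeds $m$, and algorithmic guarantees stop there:

- Jaganathan et al. (2017) recover randomly supported signals of length $n$ from their aperiodic autocorrelation for $k\le n^{1/2-\epsilon}$, or for $k\le n^{1/4-\epsilon}$ with noise.
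- Novikov & White (2020) obtain the same two exponents in higher dimensions.
- Off the grid, Prony's method uses order $k^2$ exact intensities (Beinert & Plonka, 2017).

Elser et al. (2018) find that the running time of a leading heuristic grows exponentially in $k^2/m$. Other work on the periodic problem concerns uniqueness and stability (Bendory & Edidin, 2020; Ghosh & Rigollet, 2021; Zhang & Zhang, 2026).

A similar quadratic barrier arises for sparse vectors in $\mathbb C^n$ under Gaussian measurements. There, one large entry is known to help. Let

$$s=\frac{\max_j|x_j|^2}{\sum_j|x_j|^2}\in[1/k,1].\tag{2}$$

Building on Wu & Rebeschini (2021) and Cai et al. (2023), Xu et al. (2024) showed that Exponential Spectral Pursuit (ESP) reaches a $\delta$-neighbourhood of the signal from $O_\delta((k/s)\log n)$ samples.

ESP finds the largest entry and reads the support from the corresponding column of a spectral matrix. This parallels the heavy-atom method of crystallography (Robertson & Woodward, 1940), which reads a structure from the differences $t_j-t_1$ to a strong scatterer. We show that the ESP bound carries over to model (1). For every amplitude vector of known norm, and random positions, a polynomial-time algorithm finds a $\delta$-approximation of $\mathbf x$ at resolution $3(\log m)^5/N$, provided that

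$$m\ \ge\ \frac ks\Big(\frac{\log m}{\delta}\Big)^{C}.\tag{3}$$

Here $C$ depends only on $d$, and the noise may be as large as the mean intensity. To our knowledge, this is the first polynomial-time guarantee for model (1) with $k$ beyond $\sqrt m$. When $s$ is at least inverse polylogarithmic, $k$ may be nearly linear in $m$.

The Gaussian argument does not transfer, for two reasons. First, the spectral matrix is now a convolution. Its diagonal is constant, and each column superposes $k$ translates of the signal and $k$ translates of its mirror image. Second, the measurements are not independent, since all of them are functions of the same $k$ random points. We prove that the matrix, restricted to a suitable set of its own peaks, is close in operator norm to a direct sum of copies of the signal. A random column of its matrix exponential then isolates one copy.

Section 2 describes the algorithm. Section 3 analyses its steps and states the main theorem, and Section 4 concludes. Complete proofs are in the appendices. The paper is theoretical and reports no simulations.

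## 2. Algorithm

Let $|t|$ be the sup-norm distance from $t\in\mathbb T^d$ to $0$, and let $e(\theta)=e^{2\pi\mathrm i\theta}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf e_t$ is a coordinate vector. The grid $\Gamma=\frac1{2N+1}\mathbb Z^d/\mathbb Z^d$ is a group with $m$ elements, and $[t]$ is the grid point nearest to $t$.

We assume that $\sum_j|x_j|^2$ is known and scale it to $1$. The *energy* of a set of atoms is its share of this sum. We order $|x_1|\ge|x_2|\ge\cdots$ and assume $k\ge3$, with zero amplitudes allowed. Given the positions, the $\xi_\omega$ are independent, real and centred, with $\mathbb E\exp(|\xi_\omega|/\nu)\le2$ for a known $\nu\ge1$.

With $\ell=\log m$ and a large constant $A=A(d)$, set

$$r=\frac{\ell^3}N,\quad W=\frac{\ell^5}N,\quad \varepsilon=\Big(\frac\delta\ell\Big)^{A},\quad \sigma=\varepsilon^{200},\quad \rho=\sigma^{20},\quad \tau_0=\frac{\nu}{\sqrt{\rho m}},\quad \tau=\frac{\tau_0}\varepsilon.\tag{4}$$

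Fix an even function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\hat\varphi(\theta)|\le Ce^{-c\sqrt{|\theta|}}$. One example is $1_{[-3/2,3/2]}$ convolved with the law of $\sum_{n\ge1}U_n/(4n^2)$, where the $U_n$ are independent and uniform on $[-1,1]$. Let $K_w(t)=\prod_{n=1}^d\varphi(t^{(n)}/w)$, viewed on $\mathbb T^d$. Our spectrum is the smoothed Patterson function

$$P_w(t)=\sum_{\omega\in\Omega}(y_\omega-1)\,\hat K_w(\omega)\,e(\omega\cdot t).\tag{5}$$

Write $P=P_r$ and $Q=P_{4r}$. For $T\subseteq\Gamma$, let $\mathbf Q_T$ be the Hermitian matrix $(Q(t-t'))_{t,t'\in T}$. An empty matrix has $\lambda_{\max}=0$. Every output below is rescaled so that its amplitudes have norm $1$.

> **Algorithm 1: Patterson Spectral Pursuit (PSP)**
>
> **Input:** the intensities $y_\omega$, the accuracy $\delta$ and the noise level $\nu$.
>
> **Step 1 (peak search).** Start with $D=\{0\}$. Scan the $t\in\Gamma$ with $|P(t)|\ge\tau$ in decreasing order of $|P|$, and add $t$ to $D$ if it is farther than $10W$ from $D$.
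>
> Suppose some distinct $u,u'\in D\setminus\{0\}$ have $|Q(u)|,|Q(u')|,|Q(u-u')|\ge\sigma$. Let $D'$ consist of $u$, $u'$ and all $t\in D\setminus\{0\}$ with $|Q(t-u)|,|Q(t-u')|\ge\tau$. Stop and output
> $$\Big|\frac{Q(u)Q(u')}{Q(u-u')}\Big|\,\boldsymbol\delta_0+\sum_{t\in D'}P(t)\boldsymbol\delta_t .$$
>
> **Step 2 (support selection).** A *trial* $(T,\lambda)$ forms $T^\circ=\{t\in T:\|\mathbf Q_T\mathbf e_t\|\le\lambda^5\}$. It *passes* if $\lambda_{\max}(\mathbf Q_{T^\circ})\ge\lambda$. Let
> $$T_v=\{t\in D:|Q(t-v)|\ge\tau\},\qquad T_*=\{t\in D\setminus\{0\}:|P(t)|\ge\tau/\varepsilon\}.$$
> Run $(T_v,\varepsilon^{10})$ for all $v\in\Gamma$ with $|v|>W$, and then $(T_*,\varepsilon)$. Keep the first trial that passes.
>
> If none passes, let $u$ maximize $|P|$ on $D\setminus\{0\}$ and put $\eta=\min\{|P(u)|,\frac12\}$, with $\eta=0$ if $D=\{0\}$. Stop and output $c_+\boldsymbol\delta_0+c_-e^{\mathrm i\arg P(u)}\boldsymbol\delta_u$, where $c_\pm=\frac12(\sqrt{1+2\eta}\pm\sqrt{1-2\eta})$.
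>
> **Step 3 (isolating one copy).** Let $\mathbf E=\exp(\mathbf Q_{T^\circ}/\lambda^2)$. Draw $t\in T^\circ$ with probability $\|\mathbf E\mathbf e_t\|^2/\|\mathbf E\|_F^2$. Put $\mathbf f=\mathbf E\mathbf e_t/\|\mathbf E\mathbf e_t\|$, extended by zero to $D$.
>
> **Step 4 (signal estimation).** Assign the points of $D$ independently and uniformly to 15 groups. Let $\mathbf f_n$ be $15\mathbf f$ restricted to group $n$. For $u\in\Gamma$, let $\mathbf M_u=(P_W(t-t'+u))_{t,t'\in D}$. Let $\mathbf z_u$ be the entrywise median of $\mathbf M_u\mathbf f_1,\dots,\mathbf M_u\mathbf f_{15}$, with real and imaginary parts treated separately.
>
> **Output:** $\sum_{t\in D}z_u(t)\boldsymbol\delta_t$, for the $u$ that maximizes $\|\mathbf z_u\|$.

PSP needs neither $k$ nor $s$. It performs $O(m)$ standard operations on matrices of order at most $m$, so it runs in polynomial time. Its steps can be read as follows.

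1. **Step 1** collects the peaks that rise above the background of overlapping ones. Under (3), these include the differences $t_j-t_1$ for atoms carrying almost all the energy. If three atoms are very heavy, superposing three shifted maps already solves the problem.
2. **Step 2** thins the peaks until different copies of the signal barely interact. It also removes the points at which a heavy atom creates a large column.
3. **Step 3** chooses one copy. A leading eigenvector would not do, because the top eigenvalue can be almost multiple.
4. **Step 4** uses this possibly incomplete copy as a probe for the whole signal. The median removes the artefacts caused by heavy atoms.

Several ingredients are borrowed. Superposition of Patterson maps is classical (Buerger, 1959) and is the intersection step of Jaganathan et al. (2017). Flat-top windows are used in sparse Fourier transforms (Hassanieh et al., 2012). Trimming follows Feige & Ofek (2005), and the median follows Charikar et al. (2002). Columns of heat kernels are used for graph clustering by Chung (2007).

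## 3. Main results

### 3.1. Preliminaries

The *twin* $\sum_j\bar x_j\boldsymbol\delta_{-t_j}$ has the same intensities as $\mathbf x$. So do translates and unimodular multiples of either measure. We call all of these *equivalent* to $\mathbf x$.

**Definition 3.1.** A measure $\sum_nz_n\boldsymbol\delta_{u_n}$ is a *$(\delta,R)$-approximation* of $\mathbf x$ if the following holds for some equivalent measure $\sum_jx'_j\boldsymbol\delta_{t'_j}$. There is a partial matching of the atoms such that matched positions are within distance $R$ and

$$\sum_{(n,j)\text{ matched}}|z_n-x'_j|^2+\sum_{n\text{ unmatched}}|z_n|^2+\sum_{j\text{ unmatched}}|x'_j|^2\le\delta^2 .$$

From now on $0<\delta<1/2$, and we assume

$$m\ge\nu^2\rho^{-2}\,k/s,\qquad\text{equivalently}\qquad k\tau_0^2\le\rho s.\tag{6}$$

We write $X\lesssim B$ or $X=\tilde O(B)$ if $|X|\le C\ell^CB$, where $C$ depends on $d$ but not on $A$. The constant $A$ is chosen last, so that each of the finitely many hidden factors is at most $\delta\varepsilon^{-1/4}/10$. Condition (6) then also makes $m$ as large as we need.

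Let $h_j=x_j$ for $j\ge3$ and $h_1=h_2=0$. Indices $j\ge3$ are called *light*. The set of *visible pairs* is

$$\mathcal V=\{(i,j):i\ne j,\ |x_ix_j|\ge\tau_0\}\cup\{(i,j):\min(i,j)\le2\}.$$

It is symmetric and contains $(1,1)$. Also $|\mathcal V|\le\tau_0^{-2}+4k\le2\rho m/\nu^2$.

**Definition 3.2.**

- The *label* $(i(t),j(t))$ of $t\in D\setminus\{0\}$ is a pair maximizing $|x_ix_j|$ among the $(i,j)\in\mathcal V$ with $i\ne j$ and $|t-(t_i-t_j)|\le2r$. The label of $0$ is $(1,1)$.
- A vector $\mathbf n\in\mathbb Z^k$ is *isolated* if $|\sum_an_at_a-(t_i-t_j)|>20W$ for every $(i,j)\in\mathcal V$ with $\mathbf e_i-\mathbf e_j\ne\mathbf n$.
- A *cluster* is a connected component of the graph that joins atoms at distance at most $12r$.
- A *copy block* is a matrix $\big(h_{i(t)}\bar h_{i(t')}K_{4r}(t-t'-t_{i(t)}+t_{i(t')})\big)_{t,t'\in S}$, where $S\subseteq D$ and all $j(t)$ with $t\in S$ lie in one cluster. The analogous matrices for the twin, whose labels are reversed, are also copy blocks.

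Since $D$ is $10W$-separated, distinct points have distinct labels. Let $\mathcal E$ be the event that the conclusions of Lemmas B.3–B.5, where applicable, hold for both $\mathbf x$ and its twin. Those lemmas give $\mathbb P(\mathcal E)\ge1-\sigma$.

### 3.2. Step 1: Peak search

**Proposition 3.3.** *On $\mathcal E$, the following hold.*

1. *Every $t\in D\setminus\{0\}$ has a label $(i,j)$, and $|P(t)|\lesssim|x_ix_j|$.*
2. *Suppose $i\ne j$, $|x_ix_j|\ge2\tau$, and $\mathbf e_i-\mathbf e_j$ is isolated. Then some $q_{ij}\in D$ has label $(i,j)$, and $P(q_{ij})=x_i\bar x_j+\tilde O(\tau_0)$. Moreover, $Q(t)=x_i\bar x_j+\tilde O(\tau_0)$ at every grid point within $4r$ of $t_i-t_j$.*
3. *If Step 1 stops, its output is a $(\delta,3W)$-approximation of $\mathbf x$. Otherwise $|x_3|^2\le2\sigma$.*

*Sketch of proof.* The invisible pairs and the noise contribute $\tilde O(\tau_0)$ to $P$ and $Q$. A triangle of large peaks must come from three actual atoms. A peak from any other copy survives both shifts only by coincidence.

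### 3.3. Step 2: Support selection

**Proposition 3.4.** *Suppose $\mathcal E$ holds and Step 1 does not stop. If Step 2 keeps $(T,\lambda)$, then*
$$\|\mathbf Q_{T^\circ}-\mathbf B\|\lesssim\lambda^5$$
*for some direct sum $\mathbf B$ of copy blocks, with $\|\mathbf B\|\le1$. If no trial passes, the output of Step 2 is a $(\delta,3W)$-approximation of $\mathbf x$.*

*Sketch of proof.* The peak $t_i-t_j$ belongs to one translate of $\mathbf x$ and to one translate of its twin. The interaction between these two families of copies is measured by

$$\kappa(T)=\sum_{t\in T}|h_{i(t)}|^2|h_{j(t)}|^2.\tag{7}$$

This quantity is small on every $T_v$. If all the $T_v$ fail, then pairs of light atoms that give large peaks carry little energy, so $\kappa(T_*)$ is small. If $T_*$ fails too, then two atoms carry almost all the energy.

### 3.4. Step 3: Isolating one copy

**Proposition 3.5.** *Suppose $\mathcal E$ holds and Step 2 keeps $(T,\lambda)$. With probability $1-\tilde O(\lambda)$ over Step 3, there is a vector $\mathbf f^0$ supported on one block of $\mathbf B$ with $\|\mathbf f-\mathbf f^0\|\le\lambda^2$. After passing to the twin if necessary, the numbers $\bar h_{i(t)}f^0(t)$ have a common argument, and*
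$$\gamma:=\sum_t|h_{i(t)}f^0(t)|\ge\sqrt\lambda/2 .$$

*Sketch of proof.* Exponentiation turns a small error in operator norm into a small *relative* error in Frobenius norm, however many blocks there are. A random column therefore stays close to a single block.

### 3.5. Step 4: Signal estimation

**Proposition 3.6.** *Suppose $\mathcal E$ and the conclusion of Proposition 3.5 hold. With probability at least $1-1/m$ over Step 4, the output is a $(\delta,3W)$-approximation of $\mathbf x$.*

*Sketch of proof.* Each $\mathbf z_u$ is close to a translate of $\mathbf x$ whose amplitudes are multiplied by factors in $[0,\gamma]$. For one shift, these factors equal $\gamma$ on almost all the energy. The same must then be nearly true for the shift of largest norm.

### 3.6. δ-approximation via PSP

Propositions 3.3–3.6 cover every way in which PSP can terminate. The total failure probability is at most $\sigma+\tilde O(\varepsilon)+1/m\le\delta$. Since $\rho^{-2}=(\ell/\delta)^{8000A}$, we obtain the main result.

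**Theorem 3.7.** *For every $d\ge1$ there is a constant $C$ with the following property. Let $0<\delta<1/2$ and $k\ge3$, and fix any $x_1,\dots,x_k\in\mathbb C$ with $\sum_j|x_j|^2=1$. Let $t_1,\dots,t_k$ be independent and uniform on $\mathbb T^d$. Observe (1), where the noise variables are conditionally independent and centred, with $\mathbb E\exp(|\xi_\omega|/\nu)\le2$ and $\nu\ge1$. If*

$$m\ \ge\ \nu^2\,\frac{k}{\max_j|x_j|^2}\Big(\frac{\log m}\delta\Big)^{C},$$

*then, with probability at least $1-\delta$, PSP returns a $\big(\delta,\,3(\log m)^5/N\big)$-approximation of $\mathbf x$ in time polynomial in $m$.*

**Corollary 3.8** (heavy-atom method). *In the setting of Theorem 3.7, suppose that $|x_2|=\dots=|x_k|=a$ and $|x_1|=Za$, where $1\le Z\le\sqrt k$. Assume*
$$m\ge2\nu^2\,\frac{k^2}{Z^2}\Big(\frac{\log m}\delta\Big)^C .$$
*Keep the output atoms of modulus at least $a/2$. With probability at least $1-\delta$, they match the atoms of an equivalent measure to within $3(\log m)^5/N$, with at most $8\delta^2k$ atoms missed or spurious.*

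*Proof.* We have $a^2\ge1/(2k)$, so $k/s\le2k^2/Z^2$. Each missed or spurious atom contributes at least $a^2/4\ge1/(8k)$ to the sum in Definition 3.1. ∎

### 3.7. Discussion

In terms of the hardness parameter $k^2/m$ of Elser et al. (2018), Corollary 3.8 says that one atom of relative weight about $\sqrt{k^2/m}$ makes the problem tractable. This holds up to polylogarithmic factors, for $k$ up to $m/\operatorname{polylog}(m)$. With equal atoms, the theorem reaches $k=\sqrt m/\operatorname{polylog}(m)$ at constant noise. The resolution is much finer than the typical spacing of the atoms, because (6) gives $kW^d\lesssim\rho^2$.

The result has three limitations.

- Like the ESP theorem, it gives an approximation and not exact recovery.
- The exponent $C$ is large and has not been optimized.
- We prove no computational lower bound. For Gaussian measurements, several moderately large entries can be combined to improve on $k/s$ (Xu et al., 2025), and we do not prove the analogue here.

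## 4. Conclusion

The sample bound $k/s$ does not depend on having independent Gaussian measurements. Up to polylogarithmic factors, it also suffices for approximate recovery from the noisy low-frequency intensities of randomly placed, off-grid atoms with arbitrary amplitudes of known norm. Exact recovery from noiseless data remains open, as does an extension to positions constrained by chemical bonds.

## A. Proofs of Propositions

The lemmas used here are proved in Appendix B, independently of this appendix. We work on $\mathcal E$. Rescaling an estimate to unit norm at most doubles its error, so we bound errors before that rescaling.

### A.1. Proof of Proposition 3.3

**Part 1.** We have $|P(t)|\ge\tau$, and the error in Lemma B.3(a) is at most $\tau/2$. Hence the sum in that lemma has modulus at least $|P(t)|/2$. By Lemma B.3(b) it has $\tilde O(1)$ nonzero terms, which proves the claim.

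**Part 2.** By isolation and Lemma B.3(a), for $w\in\{r,4r\}$ and grid points $t$ within $11W$ of $t_i-t_j$,

$$P_w(t)=x_i\bar x_jK_w(t-t_i+t_j)+\tilde O(\tau_0).\tag{8}$$

This gives the claim about $Q$, and it shows that $t^*=[t_i-t_j]$ is scanned in Step 1. So some $q\in D$ within $10W$ of $t^*$ either equals $0$ or has $|P(q)|\ge|P(t^*)|$.

Isolation excludes $q=0$ and forces the label of $q$ to be $(i,j)$. Since $0\le K_r\le1$, the inequality $|P(q)|\ge|P(t^*)|$ and (8) give $P(q)=x_i\bar x_j+\tilde O(\tau_0)$.

**Part 3.** Let $H=\{a:|x_a|\ge\sigma^2\}$. By the first sum in Lemma B.4(c), $\mathbf e_a-\mathbf e_b$ is isolated for all $a,b\in H$. If $|x_3|^2>2\sigma$, then Part 2 shows that $u=q_{21}$ and $u'=q_{31}$ meet the stopping condition.

Now suppose Step 1 stops with $u,u'$. By Lemma B.3(a,b), each of $u$, $u'$ and $u-u'$ is within $8r$ of a difference $t_i-t_j$ with $i\ne j$ and $|x_ix_j|\ge\sigma^2$. All these indices lie in $H$.

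By the last assertion of Lemma B.4(c), the three vectors $\mathbf e_i-\mathbf e_j$ satisfy the same linear relation as $u$, $u'$ and $u-u'$. The first two pairs therefore share their first index or their second index, but not both. After passing to the twin if necessary, $u=q_{ba}$ and $u'=q_{ca}$ for distinct $a,b,c\in H$.

We compare the output with $\bar x_a\sum_lx_l\boldsymbol\delta_{t_l-t_a}$.

- By Part 2 and $\tau_0\le\sigma^{10}$, the coefficients at $0$, $u$ and $u'$ have error $\tilde O(\sigma^9)$.
- Call $l\notin\{a,b,c\}$ *good* if $|x_l|\ge2\tau/\sigma^2$ and $\mathbf e_l-\mathbf e_a$, $\mathbf e_l-\mathbf e_b$, $\mathbf e_l-\mathbf e_c$ are isolated. By Part 2, $q_{la}\in D'$ for such $l$, with coefficient error $\tilde O(\tau_0)$. The squares of these errors sum to $\tilde O(\rho)$.
- The remaining $l$ have energy at most $2\sigma^{10}$, by Lemma B.4(c) and (6). By Part 1, the points with labels $(l,a)$ for such $l$ contribute $\tilde O(\sigma^{10})$ to the squared error.
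- Suppose $t\in D'$ has label $(i,j)$ with $j\ne a$. One of $b,c$, say $b$, differs from $i$. Then $\mathbf n=\mathbf e_i-\mathbf e_j+\mathbf e_a-\mathbf e_b$ has $\ell_1$-norm $4$. Since $|Q(t-u)|\ge\tau$, Lemma B.3(a) shows that $\mathbf n$ is not isolated. By Part 1 and the second sum in Lemma B.4(c), such points contribute $\tilde O(\sigma^{10})$.

The total error is $\tilde O(\sigma^5)$, while the target has norm $|x_a|\ge\sigma^2$. The relative error is therefore $\tilde O(\sigma^3)$. ∎

### A.2. Proof of Proposition 3.4

Here $|x_3|^2\le2\sigma$. We use Lemma B.5 with $w=4r$ and $u=0$, restricting all matrices to the set under discussion. Both values of $\lambda$ satisfy $\sqrt\sigma\le\lambda^{10}$.

**Claim 1.** *In every trial, $\|\mathbf Q_{T^\circ}-\mathbf C-\mathbf R\|\lesssim\lambda^5$.*

By Lemma B.5(i,ii), each column of $\mathbf Q_T$ is within $\tilde O(\sqrt\sigma)$ of the same column of $\mathbf Z$. On $T^\circ$, the columns of $\mathbf Z$ therefore have norm at most $2\lambda^5$. Each row has at most seven nonzero entries, so Cauchy–Schwarz gives $\|\mathbf Z\|\le2\sqrt7\lambda^5$.

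Let $\mathbf Z_0$ be the part of $\mathbf Z$ made of the terms $F_{12}$ and $F_{21}$. The entries of $\mathbf Z-\mathbf Z_0$ are $O(\sqrt\sigma)$, so those of $\mathbf Z_0$ are $O(\lambda^5)$. It has at most two nonzero entries in each row and column, so $\|\mathbf Z_0\|=O(\lambda^5)$. Finally, $\mathbf Z'=(\mathbf Z-\mathbf Z_0)^*$ because $u=0$.

**Claim 2.** *If $\kappa(T)\lesssim\lambda^{20}$, then the required matrix $\mathbf B$ exists.*

A nonzero entry of $\mathbf C$ requires $|t_j-t_{j'}|\le12r$. Thus $\mathbf C$ is a direct sum of copy blocks, indexed by the cluster of $j(t)$.

Clusters have diameter at most $W/20$ and $D$ is $10W$-separated, so each $i$ occurs at most once in a block. The block is dominated entrywise by $|h_i||h_{i'}|$. Hence it has norm at most $1$. Zeroing the rows and columns of points of total weight $\sum|h_i|^2\le\theta$ changes it by at most $2\sqrt\theta$. The same statements hold for $\mathbf R$, with $i$ and $j$ exchanged.

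Call $j$ *rich* if $\sum_{t\in T:\,j(t)=j}|h_{i(t)}|^2\ge\lambda^{10}$. Then
$$\sum_{j\text{ rich}}|h_j|^2\le\kappa(T)\lambda^{-10}\lesssim\lambda^{10}.$$
Let $T_1=\{t\in T^\circ:j(t)\text{ is rich}\}$. In a block of $\mathbf C$, the points outside $T_1$ have weight at most $\ell\lambda^{10}$. In a block of $\mathbf R$, the points inside $T_1$ have weight $\tilde O(\lambda^{10})$. By Claim 1, $\mathbf B=\mathbf C_{T_1}\oplus\mathbf R_{T^\circ\setminus T_1}$ has the required properties.

**Claim 3.** *If $|v|>W$, then $\kappa(T_v)\lesssim\sigma=(\varepsilon^{10})^{20}$.*

Let $t\in T_v$ have label $(i,j)$ with both indices light. By Lemma B.3(a), some $(i',j')\in\mathcal V$ satisfies
$$|t_i-t_j-v-(t_{i'}-t_{j'})|\le10r .$$

For labels with $i\notin\{i',j'\}$, apply Lemma B.3(c) with shift $t_j+v$, and sum over $j$ with weights $|h_j|^2$. They contribute $\tilde O(\sigma)$. Labels with $j\notin\{i',j'\}$ are treated symmetrically.

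The case $(i',j')=(i,j)$ contradicts $|v|>W$. If $(i',j')=(j,i)$, then $2t_i-2t_j$ is within $10r$ of $v$. By Lemma B.3(b), this happens for $\tilde O(1)$ labels, each of weight $O(\sigma^2)$.

**Claim 4.** *Let $(T,\lambda)$ be a trial with $\kappa(T)\lesssim\lambda^{20}$. Assume that $T=T_{[t_2-t_1]}$ or that $|x_2|<\sigma$. Let $G$ be a set of generic indices $l$ (see Lemma B.4) with $q_{l1}\in T$. Then*
$$\lambda_{\max}(\mathbf Q_{T^\circ})\ge\sum_{l\in G}|x_l|^2-\tilde O(\lambda^5).$$

Consider the entry of $\mathbf Z$ in column $q_{l1}$ and in a row $t\in T$ with label $(i,j)$. Let $c\in\{1,2\}$.

- The terms $F_{ij}$, $F_{ic}$ and $F_{cj}$ need $t_l-t_1$ to be within $12r$ of $0$, $t_c-t_j$ and $t_i-t_c$, respectively. By isolation, only the last can occur, with $(i,c)=(l,1)$.
- The term $F_{21}$ needs $t_l-2t_1+t_2$ to be within $12r$ of $t_i-t_j$. Genericity excludes this.
- The term $F_{12}$ forces $(i,j)=(l,2)$. If $T=T_{[t_2-t_1]}$, then $t\in T$ would put $t_l-2t_2+t_1$ within $11r$ of a visible difference, which is excluded. Otherwise this single entry has modulus below $\sigma$.

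Hence $\|\mathbf Q_T\mathbf e_{q_{l1}}\|^2\lesssim\sigma+\sum_{t\in T:\,i(t)=l}|h_{j(t)}|^2$, and so
$$\sum_{l\in G}|x_l|^2\,\|\mathbf Q_T\mathbf e_{q_{l1}}\|^2\lesssim\sigma+\kappa(T)\lesssim\lambda^{20}.$$
Trimming therefore removes energy $\tilde O(\lambda^{10})$ from $G$. On the surviving points $q_{l1}$, we have $\mathbf C=(x_l\bar x_{l'})$ and $\mathbf R=0$. Claim 1 now gives Claim 4.

**When a trial is kept.** If the kept trial is some $T_v$, Claims 2 and 3 apply. So suppose that every $T_v$ fails.

Let $E_2$ be the energy of the light indices $l$ with $|x_2x_l|\ge2\tau$. For generic such $l$, Proposition 3.3(2) gives $q_{l1}\in T_{[t_2-t_1]}$. This set was tried, by Lemma B.4(a). Claim 4 and Lemma B.4(b) therefore give $E_2\le2\varepsilon^{10}$.

By Proposition 3.3(1), every label $(i,j)$ in $T_*$ has $|x_ix_j|\ge2\tau$. If both indices are light, then both are counted in $E_2$. Thus $\kappa(T_*)\le E_2^2\le4\varepsilon^{20}$, and Claim 2 applies if $T_*$ passes.

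**When no trial passes.** We first show that $\|\mathbf h\|^2\le2\varepsilon$.

- If $|x_2|\ge\sigma$, then $\|\mathbf h\|^2\le E_2+4k\tau^2/\sigma^2\le2\varepsilon$.
- If $|x_2|<\sigma$, consider the generic $l$ with $|x_1x_l|\ge2\tau/\varepsilon$. They have $q_{l1}\in T_*$, and by (6) their energy is at least $\|\mathbf h\|^2-2\sigma$. Claim 4 gives the bound.

If $|x_2|\ge\varepsilon$, Proposition 3.3 shows that the highest peak $u$ is $q_{21}$ or $q_{12}$, since every other label gives $|P|\lesssim\sqrt\sigma$. After passing to the twin if necessary, $u=q_{21}$ and $P(u)=x_2\bar x_1+\tilde O(\tau_0)$. If instead $|x_2|<\varepsilon$, then $\eta\lesssim\varepsilon$, and we leave the second atom unmatched.

In both cases $(|x_1|\pm|x_2|)^2=1\pm2\eta+\tilde O(\varepsilon)$. So $c_+$ and $c_-$ are within $\tilde O(\sqrt\varepsilon)$ of $|x_1|$ and $|x_2|$, and the total error is $\tilde O(\sqrt\varepsilon)$. ∎

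### A.3. Proof of Proposition 3.5

Write $\mathbf Q=\mathbf Q_{T^\circ}$ and $\mathbf E_0=\exp(\mathbf B/\lambda^2)$. Put $\Delta=\|\mathbf Q-\mathbf B\|/\lambda^2\lesssim\lambda^3$. Duhamel's formula gives

$$\mathbf E-\mathbf E_0=\int_0^1\mathbf E^{\theta}\,\frac{\mathbf Q-\mathbf B}{\lambda^2}\,\mathbf E_0^{1-\theta}\,d\theta .$$

By Hölder's inequality for Schatten norms, the integrand has Frobenius norm at most $\Delta\|\mathbf E\|_F^\theta\|\mathbf E_0\|_F^{1-\theta}$. Weyl's inequality gives $\|\mathbf E_0\|_F\le e^\Delta\|\mathbf E\|_F$. Thus $\|\mathbf E-\mathbf E_0\|_F\le2\Delta\|\mathbf E\|_F$.

For the sampled point $t$, let $\mathbf f^0=\mathbf E_0\mathbf e_t/\|\mathbf E\mathbf e_t\|$. This vector is supported on the block containing $t$. We have $\mathbb E\|\mathbf f-\mathbf f^0\|^2\le4\Delta^2\lesssim\lambda^6$. Hence $\|\mathbf f-\mathbf f^0\|\le\lambda^2$ with probability $1-\tilde O(\lambda^2)$.

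Next, $\mathbb E\,\mathbf f^*\mathbf Q\mathbf f=\operatorname{tr}(\mathbf Q\mathbf E^2)/\operatorname{tr}\mathbf E^2$. This is the mean eigenvalue under a Gibbs distribution on at most $m$ points, whose entropy is at most $\ell$. It is therefore at least $\lambda_{\max}(\mathbf Q)-\ell\lambda^2/2$.

Apply Markov's inequality to $\lambda_{\max}(\mathbf Q)-\mathbf f^*\mathbf Q\mathbf f\ge0$. It gives $\mathbf f^*\mathbf Q\mathbf f\ge\lambda/2$ with probability at least $1-\ell\lambda$. On both events, $(\mathbf f^0)^*\mathbf B\mathbf f^0\ge\lambda/4$.

Pass to the twin if necessary, so that the block has the form displayed in Definition 3.2. Conjugating it by the phases of the $h_{i(t)}$ makes it entrywise nonnegative, and the same is then true of its exponential. This gives the common argument. Finally, $K_{4r}\le1$ implies $\gamma^2\ge(\mathbf f^0)^*\mathbf B\mathbf f^0\ge\lambda/4$. ∎

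### A.4. Proof of Proposition 3.6

**The median removes $\mathbf Z$.** Use Lemma B.5 with $w=W$ and shift $u$. The vector $\mathbf Y(\mathbf f_n-\mathbf f)$ is a sum of independent centred vectors, indexed by $t'\in D$, of norms $\tilde O(\sqrt\sigma\,|f(t')|)$. By (10) and a union bound, with probability at least $1-1/m$,

$$\mathbf M_u\mathbf f_n=\mathbf Y\mathbf f+\mathbf Z\mathbf f_n+\mathbf g_{u,n},\qquad\|\mathbf g_{u,n}\|\lesssim\sqrt\sigma\quad\text{for all }u,n.$$

Row $t$ of $\mathbf Z$ has at most seven nonzero entries, so $(\mathbf Z\mathbf f_n)(t)=0$ for at least eight groups. The median of 15 numbers lies between the smallest and the largest of any eight of them. Hence
$$|z_u(t)-(\mathbf Y\mathbf f)(t)|^2\le2\sum_n|g_{u,n}(t)|^2 .$$
Since $\|\mathbf Y\|\lesssim1$, it follows that $\|\mathbf z_u-\mathbf Y\mathbf f^0\|\lesssim\lambda^2$.

**Each shift gives an attenuated copy.** By Lemma B.5(iii), we may drop the terms of $\mathbf Y\mathbf f^0$ that contain $h_{j'}$. Up to a global phase, what remains at $t$ is

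$$\sum_{a\in\{i(t),1,2\}}x_a\sum_{t'}|h_{i(t')}f^0(t')|\,K_W\big(t+u-t_a+t_{i(t')}-t'\big).\tag{9}$$

Fix an atom $c$ in the cluster of the block. On the support of $\mathbf f^0$, the point $t_{i(t')}-t'$ is within $W/10$ of $t_c$. So the inner sum in (9) has three properties:

- it lies in $[0,\gamma]$;
- it vanishes unless $|t+u+t_c-t_a|\le3W$;
- it equals $\gamma$ when that distance is at most $W/2$.

Each $a$ contributes to at most one $t$, since $D$ is $10W$-separated. Each $t$ receives at most one $a$, by Lemma B.4(a). Thus (9) is matched, at radius $3W$, with the translate of $\mathbf x$ by $-u-t_c$. Its amplitudes are $\gamma\theta_ax_a$, where $\theta_a=\theta_a(u)\in[0,1]$ and $\theta_a=0$ for unmatched atoms.

**The best shift loses little.** Take $u=[t_1-t_c]$. The point $t=0$ gives $\theta_1=1$. The point $q_{a1}$ gives $\theta_a=1$ whenever $\mathbf e_a-\mathbf e_1$ is isolated and $|x_1x_a|\ge2\tau$. By Lemma B.4(a,b) and (6), the other atoms have energy at most $2\sigma$.

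Since $\gamma\ge\sqrt\lambda/2$, the shift chosen in Step 4 must satisfy $\sum_a\theta_a^2|x_a|^2\ge1-\tilde O(\lambda^{3/2})$. Therefore
$$\sum_a(1-\theta_a)^2|x_a|^2\le\sum_a(1-\theta_a^2)|x_a|^2\lesssim\lambda^{3/2}.$$
So $\mathbf z_u/\gamma$ has error $\tilde O(\lambda^{3/4})$. Since $\lambda\le\varepsilon$, this is at most $\delta/2$. ∎

## B. Auxiliary lemmas

Write $X\prec B$ if $X\lesssim B$ outside an event of probability at most $m^Ce^{-\ell^2}$. This relation survives union bounds over polynomially many events. By a net argument, it also survives suprema over $\mathbb T^d$ of functions with Lipschitz constant at most $m^CB$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\mathbf X_a$ be independent, centred $n_1\times n_2$ matrices with $\|\mathbf X_a\|\le L$. Suppose that $\sum_a\mathbb E\mathbf X_a\mathbf X_a^*$ and $\sum_a\mathbb E\mathbf X_a^*\mathbf X_a$ have norm at most $V$. Then
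$$\mathbb P\Big(\Big\|\sum_a\mathbf X_a\Big\|\ge y\Big)\le(n_1+n_2)\exp\Big(-\frac{y^2}{2V+2Ly/3}\Big).$$
For dimensions polynomial in $m$, this gives

$$\Big\|\sum_a\mathbf X_a\Big\|\prec\sqrt V+L.\tag{10}$$

We may truncate the noise at $\nu\ell^2$ and recentre it. Outside an event of probability $2me^{-\ell^2}$, this changes each $\xi_\omega$ by at most $\nu m^{-10}$, which is negligible below.

Let $K_w^0(t)=\sum_{\omega\in\Omega}\hat K_w(\omega)e(\omega\cdot t)$. For $r\le w\le10W$, the decay of $\hat\varphi$ gives

$$|\hat K_w(\omega)|\lesssim\frac1m,\qquad\|K_w-K^0_w\|_\infty\lesssim\frac1m,\qquad\int K_w^0=0,\qquad\int|K_w^0|^2\lesssim\frac1m.\tag{11}$$

Expanding (5) gives

$$P_w(t)=\sum_{a\ne b}x_a\bar x_bK_w^0(t-t_a+t_b)+\sum_{\omega\in\Omega}\xi_\omega\hat K_w(\omega)e(\omega\cdot t).\tag{12}$$

### B.1. Decoupling

The first lemma is the standard random-partition form of decoupling (de la Peña & Giné, 1999), combined with interpolation to handle repeated indices.

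**Lemma B.1.** *Let $\mathbf X=\sum_a\sum_{S\not\ni a}\mathbf X_{a,S}$ be a sum of random matrices, where $a\in\{1,\dots,k\}$ and $S\subseteq\{1,\dots,k\}$ has $|S|\le7$. For a set $J$, put*
$$\mathbf X_J=\sum_{a\in J}\ \sum_{S\cap J=\emptyset}\mathbf X_{a,S}.$$
*Suppose that $\|\mathbf X_J\|\le m^CB$ always, and that $\|\mathbf X_J\|\prec B$ for each fixed $J$, with constants independent of $J$. Then $\|\mathbf X\|\prec B$.*

*Proof.* Put each index in $J$ independently with probability $\theta$. Then
$$\theta^{-1}\,\mathbb E_J\mathbf X_J=\sum_{a,S}(1-\theta)^{|S|}\mathbf X_{a,S}.$$
This is a polynomial in $\theta$ of degree at most $7$, and its value at $0$ is $\mathbf X$. Interpolating at $\theta=\frac18,\dots,\frac88$ gives $\|\mathbf X\|\le C\sum_\theta\mathbb E_J\|\mathbf X_J\|$.

For a suitable $B'=\tilde O(B)$, the hypotheses give $\mathbb E(\|\mathbf X_J\|-B')_+\le m^{C}e^{-\ell^2}B$. Fubini's theorem and Markov's inequality finish the proof. ∎

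### B.2. Concentration and coincidences

**Lemma B.2.** *For fixed coefficients $c_{ab}$, for $\alpha,\beta\in\{1,2\}$, and for $r\le w\le10W$,*
$$\sup_t\Big|\sum_{a\ne b}c_{ab}K_w^0(t-\alpha t_a+\beta t_b)\Big|\prec B:=\max_{a,b}|c_{ab}|+\Big(\frac1m\sum_{a,b}|c_{ab}|^2\Big)^{1/2}.$$

*Proof.* It suffices to treat a fixed $t$. By Lemma B.1, we may restrict the sum to $a\in J$ and $b\notin J$. Let $G_a(u)=\sum_{b\notin J}c_{ab}K_w^0(u+\beta t_b)$. By (10) and (11), $\sup_u|G_a(u)|\prec B$.

Also by (10), $|\sum_{b\notin J}c_{ab}e(\beta\omega\cdot t_b)|^2\prec\sum_b|c_{ab}|^2$ for every $\omega\in\Omega$. Parseval's identity then gives $\sum_a\int|G_a|^2\prec B^2$.

Condition on the positions outside $J$. The variables $G_a(t-\alpha t_a)$, $a\in J$, are independent and centred, so (10) applies. ∎

**Lemma B.3.** *With probability $1-O(1/m)$, the following hold.*

*(a) For $w\in\{r,4r\}$ and all $t\in\Gamma$,*
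$$P_w(t)=\sum_{(a,b)\in\mathcal V,\ a\ne b}x_a\bar x_bK_w(t-t_a+t_b)+\tilde O(\tau_0).$$

*(b) For $\alpha,\beta\in\{1,2\}$, each ball of radius $10W$ contains $\alpha t_i-\beta t_j$ for only $\tilde O(1)$ pairs $(i,j)\in\mathcal V$. Each ball of radius $W$ contains at most $\ell$ atoms. Each cluster has at most $\ell$ atoms and diameter at most $W/20$.*

*(c) Suppose $|x_3|^2\le2\sigma$, and let $u\in\mathbb T^d$ be arbitrary. Consider the light indices $l$ such that $|t_l-u-(t_i-t_j)|\le W$ for some $(i,j)\in\mathcal V$ with $l\notin\{i,j\}$. Their total energy is $\tilde O(\sigma)$.*

*Proof.* (a) In (12), the invisible pairs contribute $\tilde O(\tau_0)$ by Lemma B.2. The noise contributes $\tilde O(\nu/\sqrt m)$ by (10). Replacing $K_w^0$ by $K_w$ on the visible pairs costs $\tilde O(|\mathcal V|^{1/2}/m)$.

(b) Bound the indicator of the ball by $K_{10W}$, and apply Lemma B.2 with $c=1_{\mathcal V}$. Together with (11), this shows that the number of pairs is $\prec1$, uniformly over balls.

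Every ball of radius $W$ lies in a ball of radius $2W$ centred on $\Gamma$. So some ball of radius $W$ contains more than $\ell$ atoms with probability at most $m(k(4W)^d)^{\ell}\le1/m$.

A cluster with more than $\ell$ atoms would have more than $\ell$ atoms within distance $12r\ell\le W/20$ of one of its members. This proves both claims about clusters.

(c) The energy in question is at most
$$\sum_l|h_l|^2\sum_{(i,j)\in\mathcal V:\ l\notin\{i,j\}}K_W(t_l-u-t_i+t_j).$$
It suffices to treat a fixed $u$. By Lemma B.1, restrict to $l\in J$ and $i,j\notin J$, and condition on the positions outside $J$.

The summands over $l$ are then independent and nonnegative. Each is $\prec\sigma$, by the pair count in (b) applied to the pairs outside $J$. Their total mean is $\tilde O(|\mathcal V|/m)=\tilde O(\rho)$. Now apply (10). ∎

**Lemma B.4.** *Call a light index $l$ generic if the four vectors*
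$$\mathbf e_l-\mathbf e_1,\qquad \mathbf e_l-\mathbf e_2,\qquad \mathbf e_l-2\mathbf e_1+\mathbf e_2,\qquad \mathbf e_l-2\mathbf e_2+\mathbf e_1$$
*are isolated. Let $H=\{a:|x_a|\ge\sigma^2\}$, and let $\iota(\mathbf n)$ be the indicator that $\mathbf n$ is not isolated. With probability $1-\tilde O(\sigma^2)$, the following hold.*

*(a) The vectors $\pm(\mathbf e_2-\mathbf e_1)$ are isolated, and neither $t_1$ nor $t_2$ has another atom within distance $20W$.*

*(b) The light indices that are not generic have energy at most $\sigma$.*

*(c) Each of the sums*
$$\sum_{a\in H}\sum_l|x_l|^2\,\iota(\mathbf e_l-\mathbf e_a),\qquad\sum_{a,b\in H}\sum_{i,j}|x_ix_j|^2\,\iota(\mathbf e_i-\mathbf e_j+\mathbf e_a-\mathbf e_b)$$
*is at most $\sigma^{10}$. Moreover, if $\mathbf n\ne0$ is a sum of three vectors $\mathbf e_a-\mathbf e_b$ with $a,b\in H$, then $|\sum_an_at_a|>W$.*

*Proof.* A nonzero integer combination of the positions is uniform on $\mathbb T^d$. Hence $\mathbb E\,\iota(\mathbf n)\le|\mathcal V|(40W)^d\lesssim\rho$ for every fixed $\mathbf n$.

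Since $|H|\le\sigma^{-4}$ and $\rho=\sigma^{20}$, Markov's inequality gives all the claims about isolation. The two remaining claims fail with probability $\tilde O(k/m)$ and $\tilde O(\sigma^{-24}/m)$. Both are $\tilde O(\sigma^2)$ by (6). ∎

### B.3. The Patterson matrix on its own peaks

For $t,t'\in D$ with labels $(i,j)$ and $(i',j')$, put $F_{ab}=K_w(t-t'+u-t_a+t_b)$. Define four matrices by their $(t,t')$ entries:

$$\begin{aligned}
\mathbf C&:\ h_i\bar h_{i'}F_{ii'},\qquad\qquad \mathbf R:\ h_{j'}\bar h_jF_{j'j},\\
\mathbf Z&:\ h_i\bar h_jF_{ij}+\sum_{c=1}^2\big(h_i\bar x_cF_{ic}+x_c\bar h_jF_{cj}\big)+x_1\bar x_2F_{12}+x_2\bar x_1F_{21},\\
\mathbf Z'&:\ h_{j'}\bar h_{i'}F_{j'i'}+\sum_{c=1}^2\big(h_{j'}\bar x_cF_{j'c}+x_c\bar h_{i'}F_{ci'}\big).
\end{aligned}$$

Let $\mathbf Y=\mathbf C+\mathbf R+\mathbf Z'$.

**Lemma B.5.** *Suppose $|x_3|^2\le2\sigma$. With probability $1-O(1/m)$, the following hold for $w\in\{4r,W\}$ and all $u\in\Gamma$.*

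*(i) $\|(P_w(t-t'+u))_{t,t'\in D}-\mathbf Y-\mathbf Z\|\lesssim\sqrt\sigma$.*

*(ii) Each row of $\mathbf Z$ has at most seven nonzero entries. Each column of $\mathbf Y$ has norm $\tilde O(\sqrt\sigma)$, and $\|\mathbf Y\|\lesssim1$.*

*(iii) On the columns whose index $j'$ lies in any one cluster, the terms of $\mathbf Y$ that contain $h_{j'}$ have norm $\tilde O(\sqrt\sigma)$.*

*Proof.* Labels exist by Lemma B.3(a). The set $D$ depends on the data, so we first pass to a deterministic index set.

**A deterministic index set.** Let $\mathcal P$ consist of the triples $p=(i,j,g)$ with $(i,j)\in\mathcal V$, $g\in\Gamma$ and $|g|\le3r$. Put $\pi_p=[t_i-t_j]+g$. Every $t\in D$ equals $\pi_p$ for some $p$ that carries its label. The matrix in (i) is therefore a submatrix of $(P_w(\pi_p-\pi_{p'}+u))_{p,p'\in\mathcal P}$.

We have $|\mathcal P|\lesssim\rho m/\nu^2$. By the proof of Lemma B.3(b), the map $p\mapsto\pi_p$ has multiplicity $M\prec1$.

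Let $\boldsymbol\chi_\omega=(e(\omega\cdot\pi_p))_{p}$. Orthogonality of the characters of $\Gamma$ gives $\|\sum_{\omega\in\Omega}\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*\|\le Mm$. Hence, for any coefficients $c_\omega$,

$$\Big\|\sum_{\omega\in\Omega}c_\omega\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*\Big\|\le Mm\max_\omega|c_\omega|.\tag{13}$$

**The noise.** Its matrix is $\sum_\omega\xi_\omega\hat K_w(\omega)e(\omega\cdot u)\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*$. Condition on the positions. By (11) and (13), inequality (10) applies with $L\lesssim\nu|\mathcal P|/m$ and $V\lesssim\nu^2|\mathcal P|/m$. The norm is therefore $\prec\sqrt\rho$.

**Terms with a free index.** For an entry $(p,p')$, let $I=\{i,j,i',j',1,2\}$. The terms of (12) with $a\notin I$ or $b\notin I$ are selected by
$$1_{a\notin I}+1_{b\notin I}-1_{a\notin I}1_{b\notin I}.$$

For the first indicator, apply Lemma B.1 to $a$ with $S=I\cup\{b\}$. The second indicator gives the adjoint of such a matrix, with shift $-u$. For the product, apply the lemma to $a$ in the same way, and then to $b$ with $S=I$. In every case, it remains to bound a matrix

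$$\Big(\sum_{a\in J}\sum_{b\in J'}x_a\bar x_bK_w^0(\pi_p-\pi_{p'}+u-t_a+t_b)\Big)_{p,p'\in\mathcal P'}.$$

Here $J$, $J'$ and $\mathcal P'\subseteq\mathcal P$ are deterministic. The set $J$ consists of light indices, and it is disjoint from $J'$ and from the labels in $\mathcal P'$.

With $\boldsymbol\chi_\omega$ restricted to $\mathcal P'$, this matrix is $\sum_{a\in J}\mathbf X_a$, where
$$\mathbf X_a=x_a\sum_{\omega\in\Omega}c_\omega e(-\omega\cdot t_a)\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*,\qquad c_\omega=\hat K_w(\omega)e(\omega\cdot u)\sum_{b\in J'}\bar x_be(\omega\cdot t_b).$$

Both the $c_\omega$ and the multiplicity of $\pi$ on $\mathcal P'$ depend only on the positions outside $J$. By (10) and (11), $\max_\omega|c_\omega|\prec1/m$.

Given those positions, the $\mathbf X_a$ are independent and centred. By (13), $\|\mathbf X_a\|\lesssim\sqrt\sigma$. Moreover,
$$\mathbb E\mathbf X_a\mathbf X_a^*=\mathbb E\mathbf X_a^*\mathbf X_a=|x_a|^2\,|\mathcal P'|\sum_\omega|c_\omega|^2\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*,$$
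which has norm $\tilde O(\rho|x_a|^2)$. By (10), the terms with a free index have total norm $\prec\sqrt\sigma$.

**Terms with $a,b\in I$.** We return to $D$ and argue deterministically on the event of Lemma B.3. Replacing $K_w^0$ by $K_w$ costs $\tilde O(|D|/m)=\tilde O(\rho)$ in norm.

Regard $i,j,i',j',1,2$ as six *slots*. The first four carry the amplitudes $h$, and the last two carry $x_1$ and $x_2$. Choose distinct slots $a$ and $b$. The corresponding matrix has entries bounded by $\psi(t)\psi'(t')1_{F_{ab}\ne0}$. Here $\psi$ is the product of $|h|$ over the chosen slots among $i,j$, and $\psi'$ is the same product over $i',j'$. By Cauchy–Schwarz, the squared norm of this matrix is at most

$$\Big(\max_{t'}\sum_{t:\,F_{ab}\ne0}\psi(t)^2\Big)\Big(\max_t\sum_{t':\,F_{ab}\ne0}\psi'(t')^2\Big).\tag{14}$$

Fix $t'$. The condition $F_{ab}\ne0$ confines $\alpha t_i-\beta t_j$ to a ball of radius $3W$. With equalities referring to slots, the coefficients are
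$$\alpha=1-1_{a=i}+1_{b=i},\qquad\beta=1+1_{a=j}-1_{b=j}.$$
By Lemma B.3(b), there are three cases:

- If $\alpha\beta\ne0$, only $\tilde O(1)$ labels $(i,j)$ qualify.
- If exactly one coefficient vanishes, the corresponding index carries a weight $|h|^2$, and the other index takes $\tilde O(1)$ values.
- If both vanish, both indices carry such a weight.

So the first factor in (14) is always $\tilde O(1)$. It is $\tilde O(\sigma)$ whenever a chosen slot among $i,j$ is limited to $\tilde O(1)$ values for each $t'$. In particular, this happens if $a=j$ or $b=i$, because then $\alpha\beta\ne0$.

By symmetry, the second factor is $\tilde O(1)$. It is $\tilde O(\sigma)$ if a chosen slot among $i',j'$ is limited to $\tilde O(1)$ values for each $t$, and in particular if $a=i'$ or $b=j'$.

The choices not yet shown to be small have $a\in\{i,j',1,2\}$ and $b\in\{j,i',1,2\}$. These are exactly the 14 terms of $\mathbf Y+\mathbf Z$.

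Finally, summing over slots may count a pair of indices more than once, or include a term with equal indices. In any such nonzero excess term, a chosen slot holds a light index that occurs in both labels. Once the other point is fixed, that slot takes at most two values. Applying (14) to these entries alone gives norm $\tilde O(\sqrt\sigma)$. This proves (i).

**Parts (ii) and (iii).** The estimates for (14) give $\|\mathbf Y\|\lesssim1$. They also give (iii), since a cluster has at most $\ell$ atoms.

Because $D$ is $10W$-separated, each of the seven terms of $\mathbf Z$ is nonzero at most once per row. Likewise, each of the five terms of $\mathbf Z'$ is nonzero at most once per column, and has size $O(\sqrt\sigma)$.

In a column of $\mathbf C$, each index $i$ occurs in at most one nonzero entry. That column therefore has norm at most $|h_{i'}|\le\sqrt{2\sigma}$. The same argument applies to $\mathbf R$, which completes (ii). ∎
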